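# Three Groups Suffice: Score-Based Identification of Gaussian Latent Variables That Share All Their Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

When several latent variables have the same observed children, every invertible mixture of them explains those children equally well. Structure identification in linear Gaussian models has therefore treated such a group as an indivisible unit. We prove that with three groups, a single covariance matrix can identify the individual latent variables and the causal graph among them. The groups are causally ordered, and each is measured through an unknown dense loading matrix with unknown noise variances. The true latent graph must satisfy a matching condition, which holds with high probability for sparse random graphs on equally sized groups. Every algebraically equivalent model of this kind is then Markov equivalent to the truth, and the loadings are generically unique up to permutation and scale. Consequently, BIC with a plain edge count is consistent, and $m+3$ observed variables can identify $m$ latent ones. The number three is optimal. At three groups, rank constraints and conditional independences cannot distinguish any two of these latent graphs.

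## 1 Introduction and Related Work

Causal variables of scientific interest are often observed only through measurements that mix several of them. In linear Gaussian models, such variables are usually separated by zeros in the loading matrix, for example by pure children (Silva et al., 2006). Rank-based methods allow latent variables to share children, and recover those variables jointly (Huang et al., 2022; Dong et al., 2024a). Separating densely mixed, causally related variables has typically called for non-Gaussianity or interventions (Squires et al., 2023; Morioka & Hyvärinen, 2024).

Building on Ng et al. (2024), Dong et al. (2025) show that likelihood and dimension together recover all the equality constraints of the true graph. They then prove identifiability for Generalized N Factor Models (GNFMs). In a GNFM, each latent group has at least twice as many pure children as members and has no internal edges. Two groups are joined either completely or not at all. The recovered structure is thus a graph on groups, and its identification uses only rank constraints. This raises a question: *can the remaining equality constraints reveal the causal structure of individual variables inside the groups?*

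An answer has three parts. (i) We need a way to use constraints that we cannot write down. (ii) We need a graphical condition under which they determine the structure. (iii) We need to know how much measurement structure is necessary. Sections 3.1, 3.2 and 4 treat these in turn. Our contributions are the following.

- We reduce global identifiability of the structure to linear conditions on the tangent space of the true model (Theorem 1). No sparsity is required of competing graphs.
- We verify these conditions for *well-matched* graphs with three or more groups (Theorem 2). The grouping, the order of the groups, the loadings and the Markov equivalence class of the whole graph are identified. BIC is consistent (Corollary 1), and sparse random graphs are well matched (Proposition 1).
- We show that two groups are insufficient (Proposition 2) and that rank constraints cannot give the three-group result (Proposition 3). We also deduce that deciding algebraic equivalence is at least as hard as graph isomorphism (Corollary 2).

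Appendix A discusses earlier work further, and Appendix B contains all proofs.

## 2 Preliminaries

### 2.1 Problem Setting

**Definition 1 (Ordered Group Factor Model).** A DAG $\mathcal G$ is an *ordered group factor model* (OGFM) if its $m$ latent variables are partitioned into groups $\mathbf L_1,\dots,\mathbf L_g$ of sizes $k_1,\dots,k_g$, and its $n$ observed variables into $\mathbf X_1,\dots,\mathbf X_g$, so that:

1. $|\mathbf X_p|>k_p$, and each member of $\mathbf X_p$ is childless and has parent set $\mathbf L_p$;
2. an edge from $\mathbf L_p$ to $\mathbf L_q$ requires $p\le q$;
3. no edge lies inside the last group $\mathbf L_g$.

The latent graph is otherwise arbitrary. Every GNFM in which each observed variable measures one group is an OGFM.

The variables follow a linear structural equation model with independent Gaussian noise. Let $\mathcal W$ be the space of $m\times m$ matrices with $W_{ij}=0$ unless $i=j$ or $j\to i$. The latent equations read $W\mathbf L=\epsilon$, where $W\in\mathcal W$ is invertible and $\epsilon\sim\mathcal N(0,I)$. The observed covariance is
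$$\Sigma=\Lambda\Phi\Lambda^T+\Psi,\qquad \Phi=(W^TW)^{-1}.\tag{1}$$
Here $\Psi$ is diagonal, and $\Lambda$ is block diagonal with unrestricted blocks $\Lambda_p$. Blocks always refer to groups. Condition 3 is only a normalization: replacing $\mathbf L_g$ by $W_{gg}\mathbf L_g$ removes the edges inside the last group without changing $\Sigma$.

Let $V(\mathcal G)$ be the complex Zariski closure of the matrices (1). It is irreducible. Two graphs are *algebraically equivalent* if they impose the same equality constraints, that is, if their varieties coincide. A property is *generic* if it holds outside a proper algebraic subset of the parameter space, and hence for almost all real parameters.

### 2.2 Likelihood Score

For the empirical covariance $\hat\Sigma$ of $N$ independent samples, put
$$\operatorname{score}_{\rm ML}(\mathcal G,\hat\Sigma)=\sup_\Sigma\,-\tfrac N2\big(\operatorname{tr}(\Sigma^{-1}\hat\Sigma)+\log\det\Sigma\big),$$
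where $\Sigma$ ranges over the covariances generated by $\mathcal G$, with zero coefficients allowed. Write $|\mathcal G|$ for the number of edges, and define
$$\operatorname{score}_{\rm BIC}(\mathcal G,\hat\Sigma)=\operatorname{score}_{\rm ML}(\mathcal G,\hat\Sigma)-\tfrac12|\mathcal G|\log N.$$

## 3 Score-Based Identifiability Theory for Ordered Group Factor Models

### 3.1 Identifiability by the Tangent Space

The measurements can determine the latent precision matrix $W^TW$ only up to a change of basis in each group. This leads to the variety
$$Y(\mathcal G)=\overline{\{A^TW^TWA:\ W\in\mathcal W,\ A\text{ block diagonal}\}}.$$
Differentiating at $(W,I)$ gives the matrices $W^TTW$, where $T$ belongs to
$$\mathcal T(W)=\{P+P^T:\ PW-WQ\in\mathcal W\text{ for some block diagonal }Q\}.\tag{2}$$
Every $P$ in (2) is block lower triangular.

For a union of groups $\mathbf S$, let $M$ consist of the rows of $W^{-1}$ indexed by $\mathbf S$, and let $\Pi_{\mathbf S}=M^T(MM^T)^{-1}M$ be the projection onto their span. Finally, put $\mathbf R=\mathbf L_2\cup\dots\cup\mathbf L_g$.

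**Theorem 1 (Identifiability by the Tangent Space).** *Suppose an OGFM $\mathcal G$ satisfies the following for generic $W\in\mathcal W$.*

- **(C1)** *For each $p$, the matrix $\Phi_{\mathbf L_p,\mathbf L\setminus\mathbf L_p}$ has rank $k_p$.*
- **(C2)** *Every ordering of the groups other than $1,\dots,g$ has an initial segment whose union $\mathbf S$ satisfies $\Pi_{\mathbf S}\notin\mathcal T(W)$.*
- **(C3)** *For $q\ge2$, every member of $\mathcal T(W)$ that vanishes outside block $(q,q)$ is diagonal.*
- **(C4)** *For $p<g$ and $a\in\mathbf L_p$, let $\mathbf H_a=\{i\in\mathbf R:W_{ia}=0\}$. Then $W_{\mathbf H_a,\mathbf L_p}$ has rank $k_p-1$, and keeps this rank when any one row is deleted.*

*Then:*

*(a) Every OGFM algebraically equivalent to $\mathcal G$ has the same groups in the same order. It is Markov equivalent to $\mathcal G$ after renaming latent variables within groups.*

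*(b) $\dim V(\mathcal G)=n+|\mathcal G|$. For generic parameters, $\Sigma$ determines $\Psi$, and determines each $\Lambda_p$ up to permutation and scaling of its columns.*

**Remark 1.** A competing model can vary each of its noise variances freely. If it is equivalent to $\mathcal G$, each such variation gives a rank-one matrix in $\mathcal T(W)$. Conditions (C2) and (C3) force the competitor's noise terms outside the first group to be those of $\mathcal G$. Condition (C4) then recovers the variables from the noise terms. All four conditions are statements about ranks of explicit matrices built from $\mathcal G$ alone.

### 3.2 Graphical Assumption and Global Consistency

**Definition 2 (Well-Matched Graph).** An OGFM with $g\ge3$ groups of equal size is *well matched* if it has a set $\mathcal M$ of latent edges such that:

1. $\mathcal M$ consists of two disjoint perfect matchings between each $\mathbf L_p$ and $\mathbf L_{p+1}$, and one perfect matching between each $\mathbf L_p$ and $\mathbf L_{p+2}$;
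2. in the skeleton induced by any three consecutive latent groups, no edge of $\mathcal M$ lies on a cycle of length at most $10$.

For example, it suffices that the latent skeleton has girth above $10$ and that groups at distance one or two are joined by regular bipartite graphs of degree at least two. Definition 2 allows edges inside groups, and does not restrict edges between groups at distance three or more. The learner need not know $\mathcal M$.

**Theorem 2 (Three Groups Suffice).** *Every well-matched OGFM satisfies (C1)–(C4). Its equality constraints therefore identify it among all OGFMs up to Markov equivalence, and its loadings are generically identified up to permutation and scale.*

With $g=3$ and $|\mathbf X_p|=k_p+1$, the theorem uses only $m+3$ observed variables. Each of them depends on a third of the latent variables.

**Corollary 1 (Global Consistency by Score).** *Let the data come from a well-matched OGFM $\mathcal G^*$ with generic parameters. With probability tending to one as $N\to\infty$, every maximizer of $\operatorname{score}_{\rm BIC}$ over all OGFMs is Markov equivalent to $\mathcal G^*$, up to renaming latent variables.*

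The graphical assumption is typical in the following sense.

**Proposition 1 (Sparse Random Graphs).** *Fix $g\ge3$ groups of size $k$ and an order within each group. Include each latent edge compatible with these orders and Definition 1 independently with probability $d/k$, where $48\log k\le d\le k^{1/21}$. The result is well matched with probability tending to one as $k\to\infty$.*

## 4 Sharpness and Consequences

### 4.1 Two Groups Are Not Enough

**Proposition 2 (Two Groups).** *For $g=2$, the set of covariances generated by an OGFM depends only on $\mathbf X_1,\mathbf X_2,k_1,k_2$ and the size of a largest matching between the two latent groups.*

### 4.2 Comparison with Rank Constraints

**Proposition 3 (Rank Constraints Do Not Suffice).** *Fix $\mathbf X_1,\mathbf X_2,\mathbf X_3$ and $k$. Consider the three-group OGFMs with group size $k$ and a perfect matching between every two groups. For all sets $\mathbf A,\mathbf B$ of observed variables, possibly overlapping, the generic rank of $\Sigma_{\mathbf A,\mathbf B}$ is the same in all these models.*

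Conditional independences are rank constraints. Hence no independence or rank test on the observed variables distinguishes a well-matched three-group graph from the graph with all edges between groups. The likelihood score recovers its entire Markov equivalence class.

### 4.3 Complexity of Algebraic Equivalence

Without latent variables, equivalence is decided by comparing skeletons and v-structures (Verma & Pearl, 1990). Here the observed variables do not label the individual latent variables, so the comparison involves an unknown permutation.

**Corollary 2 (Graph Isomorphism).** *Graph isomorphism reduces in polynomial time to algebraic equivalence of three-group OGFMs.*

## 5 Conclusion

Sharing all measurements does not make Gaussian latent variables inseparable. Sparse causal relations among three groups can remove the mixing ambiguity and determine the graph on individual variables. The information lies in equality constraints beyond the rank constraints, and a likelihood score uses it automatically.

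## A Detailed Discussion about Related Work

**Latent variable causal discovery.** Latent variables with identical parents and children are subject to an orthogonal indeterminacy (Dong et al., 2024b). In our setting they share their observed children and differ only in their latent neighbors, which are themselves densely mixed. Sturma et al. (2025) remove rotations through sparse loadings, and Zhang et al. (2026) learn a Gaussian latent DAG given an identified measurement model. Dai et al. (2026) characterize equivalence for arbitrary latent structures under non-Gaussian noise.

**Multiple views.** The closest Gaussian results are canonical correlation analysis (Hotelling, 1936) and independent vector analysis (Anderson et al., 2012). They separate individual variables when the system splits into independent components with at most one variable per view. Joint independent subspace analysis allows larger components and recovers them as subspaces (Lahat & Jutten, 2016). Theorem 2 covers connected latent graphs of arbitrary size. Morioka & Hyvärinen (2024) and Sun et al. (2025) study grouped observations under nonlinear mixing, using non-Gaussian interactions and support conditions on Jacobians, respectively.

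**Proof techniques.** Deducing uniqueness from a tangent space is familiar from tensor decomposition and global rigidity (Chiantini & Ottaviani, 2012; Connelly, 2005). Condition (C3) resembles the strong spectral property (Barrett et al., 2017). Step 5 below is a standard argument about presentations of transversal matroids (Bondy, 1972). The square rule in B.2 is the usual unbalanced-cycle argument for gain graphs.

## B Proofs

### B.1 Proof of Theorem 1

Let $\mathcal G'$ be an OGFM with $V(\mathcal G')=V(\mathcal G)=V$. Primes refer to $\mathcal G'$.

**Step 1: the groups agree.** The generic rank $\rho(\mathbf A,\mathbf B)$ of $\Sigma_{\mathbf A,\mathbf B}$ depends only on $V$. We compute it at generic real parameters, for disjoint $\mathbf A,\mathbf B$. Let $U_p$ be the linear span of the random variables $\mathbf L_p$, and let $\tilde x\in U_p$ be the noiseless part of $x\in\mathbf X_p$.

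Suppose $x\in\mathbf X_p$ and $y\notin\mathbf X_p$ lie in one group of $\mathcal G'$. Then $V$ is invariant under exchanging them. Choose $\mathbf A\subseteq\mathbf X_p\setminus x$ of size $k_p$. The cross-covariance between $\mathbf A\cup x$ and its complement has rank at most $k_p$, so the same holds for $\mathbf A\cup y$.

The noiseless parts of $\mathbf A$ span $U_p$. Those of the complement of $\mathbf A\cup y$ include $\tilde x$ and span every $U_q$ with $q\ne p$. By (C1), the rows indexed by $\mathbf A$ are independent. So there is $z\in U_p$ such that $\tilde y-z$ is uncorrelated with all $U_q$, $q\neq p$, and also with $\tilde x$. By (C1) again, the first requirement determines $z$ without reference to the loadings of $x$. Since $\tilde y-z\ne0$, it is correlated with some element of $U_p$, and hence with a generic $\tilde x$. This is a contradiction. Thus each $\mathbf X_p$ is a union of observed groups of $\mathcal G'$.

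Let $\mathbf Z$ consist of the latent parents of $\mathbf X_p$ in $\mathcal G'$, and let $\mathbf B$ be the set of observed variables outside $\mathbf X_p$. In $\mathcal G$, for every $x\in\mathbf X_p$,
$$\rho(\mathbf X_p\setminus x,\mathbf B)=\rho(\mathbf X_p\setminus x,\mathbf B\cup x)=k_p.$$
The loadings of $\mathbf X_p\setminus x$ on $\mathbf Z$ have full column rank. So the column space of $\operatorname{cov}(\mathbf Z,\mathbf B)$ has dimension $k_p$ and contains every $\operatorname{cov}(\mathbf Z,x)$. These vectors span $\mathbb R^{|\mathbf Z|}$, which gives $|\mathbf Z|=k_p$.

If $\mathbf Z$ contained a group of size $h<k_p$, then any $h+1$ of its children would have cross-covariance of rank at most $h$ with $\mathbf B$. In $\mathcal G$ this rank is $h+1$. Hence the partitions and group sizes agree. We index the groups of $\mathcal G'$ as in $\mathcal G$, although their causal order may still differ.

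**Step 2: passing to the latent variety.** From now on parameters are complex. Call a parameter point of either graph *good* if:

- all maximal minors of each $\Lambda_p$ are nonzero;
- every submatrix of $W$ has the largest rank that the graph permits;
- $\det\Phi_{i\cup\mathbf C,j\cup\mathbf C}=0$ exactly when $\mathbf C$ d-separates $i$ and $j$ in the latent graph.

For $\mathcal G$, require in addition that (C1)–(C4) hold and that $Y(\mathcal G)$ is smooth at $W^TW$ with tangent space $W^T\mathcal T(W)W$.

All these properties are generic. For d-separation, see Sullivant et al. (2010). For the tangent space, apply generic smoothness to the parametrization by $(W,A)$, and use invariance under block diagonal congruence to set $A=I$.

A generic point of $V$ has good preimages in both models. Take any two good points with the same $\Sigma$. By (C1), both $\Lambda_p$ and $\Lambda'_p$ have the column space of $\Sigma_{\mathbf X_p,\mathbf B}$. Thus $\Lambda=\Lambda'A$ for an invertible block diagonal $A$.

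The columns of the diagonal matrix $\Psi_p-\Psi'_p$ lie in the column space of $\Lambda_p$. That space contains no coordinate vector, because $|\mathbf X_p|>k_p$ and all maximal minors are nonzero. Therefore $\Psi=\Psi'$, and
$$W^TW=A^TW'^TW'A.\tag{3}$$
Such a relation exists for generic $W$, and also for generic $W'$. Hence $Y(\mathcal G)=Y(\mathcal G')$.

**Step 3: the orders agree.** By (3), $O=W'AW^{-1}$ satisfies $O^TO=I$. Write $o_j^T$ for its $j$th row. Rescaling row $j$ of $W'$ gives a curve in $Y(\mathcal G)$ through $W^TW$, with direction $W^To_jo_j^TW$. Thus
$$o_jo_j^T\in\mathcal T(W)\quad\text{for every }j.\tag{4}$$

Let $\mathbf S$ be the union of an initial segment of the order of $\mathcal G'$. The rows of $W'A$ indexed by $\mathbf S$ span the coordinate space of $\mathbf S$. The corresponding rows of $O$ are therefore an orthonormal basis for the span of the rows of $W^{-1}$ indexed by $\mathbf S$. It follows that
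$$\Pi_{\mathbf S}=\sum_{j\in\mathbf S}o_jo_j^T\in\mathcal T(W).$$
By (C2), the two orders agree.

**Step 4: the noise terms agree outside the first group.** Now $O$ is block lower triangular and orthogonal, so it is block diagonal. By (4) and (C3), each row indexed by $\mathbf R$ has a single nonzero entry. Rename the latent variables of $\mathcal G'$ within groups and change signs of rows of $W'$, so that $O_{\mathbf R,\mathbf R}=I$. Then
$$W_{\mathbf R,\mathbf L_p}=W'_{\mathbf R,\mathbf L_p}A_p\quad\text{for all }p.\tag{5}$$
These matrices have full column rank. For $p\ge2$, the left side contains the invertible block $W_{pp}$. For $p=1$, use (C1) and the identity $\Phi_{\mathbf R,\mathbf L_1}=-W_{\mathbf R,\mathbf R}^{-1}W_{\mathbf R,\mathbf L_1}\Phi_{11}$.

**Step 5: the variables agree.** Fix $p<g$ and $a\in\mathbf L_p$. By (5) and (C4), $W'_{\mathbf H_a,\mathbf L_p}$ has rank $k_p-1$, even after deleting any row. By goodness and König's theorem, its nonzero entries can be covered by $k_p-1$ rows and columns. The cover contains no row, since deleting that row would lower the rank. So some column of $W'_{\mathbf R,\mathbf L_p}$ vanishes on $\mathbf H_a$.

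In the common column space of (5), the vectors vanishing on $\mathbf H_a$ form a line, spanned by column $a$ of $W_{\mathbf R,\mathbf L_p}$. Each column on the left of (5) is therefore a multiple of a column of $W'_{\mathbf R,\mathbf L_p}$. Hence $A_p$ is a scaled permutation matrix. For $p=g$, both $W_{gg}$ and $W'_{gg}$ are diagonal, so $A_g$ is diagonal.

By (3), $\Phi$ and $\Phi'$ now differ only by permutation and scaling. By goodness, the latent graphs have the same d-separations after renaming. They thus have the same skeleton and v-structures (Verma & Pearl, 1990). Adding the identical measurement edges preserves this, which proves (a).

**Step 6: proof of (b).** Take $\mathcal G'=\mathcal G$. Invertible diagonal matrices $D$ act freely on the parameters by $(\Lambda,W)\mapsto(\Lambda D,WD)$, and preserve $\Sigma$. Let $U$ be a dense open set of good points, enlarged to be invariant under this action.

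By Steps 2–5, two points of $U$ with the same $\Sigma$ have the same $\Psi$, and their $\Lambda$ and $\Phi$ differ by permutation and scaling. Also, $\Phi$ determines $W$ up to row signs, by uniqueness of triangular factorization. The fibers in $U$ therefore have dimension $m$. The parameter space has dimension $n+m+|\mathcal G|$, so $\dim V=n+|\mathcal G|$.

The complement of $U$ is a proper closed invariant set, so its image has dimension less than $\dim V$. All preimages of a generic $\Sigma$ therefore lie in $U$. ∎

### B.2 Proof of Theorem 2

**A linear system.** Fix three consecutive groups and temporarily number them $1,2,3$. Choose one matching from $\mathcal M$ for each pair of them. Let $\pi$ be the permutation that follows these matchings from group 1 to 2, from 2 to 3, and from 3 to 1. Call their edges *$\pi$-edges*. Every cycle of $\pi$ has length greater than $10$.

Let $W^0\in\mathcal W$ have unit diagonal, distinct primes on the $\pi$-edges, and zeros elsewhere.

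Suppose $T\in\mathcal T(W)$, and let $T^-$ be its strictly block lower triangular part. The matrix $P$ in (2) equals $T^-$ plus a block diagonal matrix with blocks $P_q$. Consequently, the following system is solvable:
$$(P_qW_{qp}-W_{qp}Q_p)_{ij}=-(T^-W)_{ij},\tag{E1}$$
$$(P_q)_{ij}+(P_q)_{ji}=T_{ij}.\tag{E2}$$
In (E1), $p\in\{1,2\}$, $p\le q\le3$, $i\in\mathbf L_q$, $j\in\mathbf L_p$, $j\ne i$ and $j\not\to i$. In (E2), $q\in\{1,2,3\}$ and $i\neq j$ lie in $\mathbf L_q$. The unknowns are the off-diagonal entries of $P_1,P_2,P_3,Q_1,Q_2$. Diagonal entries do not occur in (E1), since they are multiplied by $W_{ij}=0$.

At $W^0$, the homogeneous equations are of three kinds.

- A *tie* is (E1) with $p=q$. It reads $P_{ij}=Q_{ij}$.
- A *link* is (E1) with $p<q$. If $i,j\in\mathbf L_q$ are matched to $i',j'\in\mathbf L_p$, the equation for entry $(i,j')$ reads $P_{ij}W^0_{jj'}=W^0_{ii'}Q_{i'j'}$.
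- A *rung* is (E2). It reads $P_{ij}+P_{ji}=0$.

A tie or link is missing exactly when its entry is an edge of $\mathcal G$.

**Ladders.** Fix distinct $i,j\in\mathbf L_3$. Call $(\pi^ti,\pi^tj)$ *position $t$*, and write $P^{(t)},Q^{(t)}$ for the entries at this pair. The equations form a rail
$$\cdots\ P^{(0)}\overset{\text{link}}{\longleftrightarrow}Q^{(1)}\overset{\text{link}}{\longleftrightarrow}P^{(2)}\overset{\text{tie}}{\longleftrightarrow}Q^{(2)}\overset{\text{link}}{\longleftrightarrow}P^{(3)}\ \cdots$$
Exchanging $i$ and $j$ gives a second rail with reciprocal multipliers. Rungs join the rails at the $P$-entries. At a position in group 1, the rung and the two ties together give a rung for the $Q$-entries. We call this structure a *ladder*.

*Square rule.* Suppose two rungs lie one or two positions apart, both rails between them are intact, and all these equations are homogeneous. They give $u+v=0$ and $\gamma u+\gamma^{-1}v=0$. Here $\gamma$ is a ratio of products of distinct primes, so $\gamma^2\ne1$. All entries on this stretch therefore vanish.

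A *gap* is a pair $(s,t)$ with $|s-t|\le1$ such that $\pi^si$ and $\pi^tj$ are adjacent in $\mathcal G$. Each missing tie or link comes from a gap, and each gap removes at most one equation.

**Lemma 1.** *Any five consecutive positions contain at most one gap.*

*Proof.* The edge of a gap is not a $\pi$-edge, since $i\ne j$. Suppose there are two gaps $(s,t)\ne(s',t')$.

We first show that their edges differ. Since cycles of $\pi$ are long, we cannot have both $\pi^si=\pi^{s'}i$ and $\pi^tj=\pi^{t'}j$. The other possibility is $j=\pi^{s-t'}i=\pi^{s'-t}i$. These exponents differ by at most $8$, so they have a common value $e$. Then $2e=(s-t)+(s'-t')$ gives $|e|\le1$. Since $i$ and $j$ lie in one group, $3$ divides $e$. Thus $i=j$, a contradiction.

Join the two gap edges along $\pi$-edges. The resulting closed walk has length at most $4+4+2=10$ and uses the first gap edge exactly once. It therefore contains a cycle. That cycle has at least three edges, so it contains a $\pi$-edge, contrary to Definition 2. ∎

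**Lemma 2.** *At $W^0$, the homogeneous system has only the zero solution. This remains true after omitting either all rungs of group 2 or all rungs of group 3.*

*Proof.* By Lemma 1, no tie or link is missing on one of the stretches $-2,-1,0$ and $0,1,2$. Each stretch has one rung per group, so two rungs remain. The square rule and the intact rails give $P^{(0)}=0$. Hence all off-diagonal entries of $P_3$ vanish.

On the rail from $P^{(0)}$ to $P^{(3)}$, at most one equation is missing. Each intermediate entry is connected to an endpoint and so vanishes. This handles $Q_1,P_2,Q_2$. Finally, each pair in group 1 has its rung and at least one tie, which handles $P_1$. ∎

We now verify the four conditions.

**Condition (C1).** Give nonzero weights only to one perfect matching between $\mathbf L_p$ and another group. The cross-covariance of these two groups is then invertible, so (C1) holds generically.

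**Condition (C3).** Every group other than the first is second or third in some consecutive triple. Full column rank in Lemma 2 persists for generic $W$. If $T\in\mathcal T(W)$ is supported in that group's diagonal block, then all equations except that group's rungs are homogeneous. Hence the corresponding block of $P$ is diagonal, and so is $T$.

**Condition (C2).** Consider an ordering for which $\Pi_{\mathbf S}\in\mathcal T(W)$ holds for all initial segments, on a Zariski dense set of $W$. We show that it is $1,\dots,g$.

For $T=\Pi_{\mathbf S}$, the augmented matrix of (E1)–(E2) has dependent columns on that dense set. Its entries are rational functions, defined at every real invertible $W$, so the dependence holds at all such $W$. By Lemma 2, the coefficient matrix has independent columns at $W^0$ and nearby. The system is therefore solvable at $W^0$ and at all nearby real points.

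*The third group of each consecutive triple comes after the other two.* Otherwise, some initial segment contains the whole triple except one group $p\in\{1,2\}$. At $W^0$, the triple is decoupled from the other groups. On the triple,
$$T=\Pi_{\mathbf S}=I-\sum_{a\in\mathbf L_p}\frac{w_aw_a^T}{w_a^Tw_a},$$
where $w_a$ is column $a$ of $W^0$. These columns have disjoint supports: $\{a,\pi a,\pi^{-1}a\}$ if $p=1$, and $\{a,\pi a\}$ if $p=2$.

All rungs and ties are thus homogeneous. Outside the $\pi$-edges, $T^-W^0$ is nonzero exactly at the entries $(\pi^{-1}a,\pi a)$ if $p=1$, and $(\pi a,\pi^{-1}a)$ if $p=2$. These are links on the ladders with $j=\pi^{\pm3}i$. They all lie in block $(3,2)$ in the first case, and in block $(3,1)$ in the second.

Such a ladder has no gap, since a gap would close a cycle of length at most $5$ through $\pi$-edges. The square rule between groups 1 and 2, followed by the ties, makes all its entries in those groups vanish. Its entries in group 3 vanish by the links in whichever of the blocks $(3,1)$ and $(3,2)$ is homogeneous. This contradicts the nonzero right sides in the other block.

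*Group 1 precedes group 2.* The only remaining alternative is $2,1,3,\dots,g$. Use the first triple and $\mathbf S=\mathbf L_2$. The second matching between groups 1 and 2 contains an edge $b\to\pi a$ with $a\ne b$. Obtain $W$ from $W^0$ by giving this edge a small nonzero weight, and put $B=W_{21}$. Then $T=\Pi_{\mathbf S}$ has zero rows in group 3, and$$T_{11}=I-(I+B^TB)^{-1},\qquad T_{22}=(I+BB^T)^{-1}.$$
The off-diagonal entries of these two blocks are nonzero exactly at the pairs $\{a,b\}$ and $\{\pi a,\pi b\}$, respectively.

Equations (E1) outside block $(2,1)$ are homogeneous and have the same coefficients as at $W^0$. Consider the ladder with $\{a,b\}$ at position 1. The edge $b\to\pi a$ is a gap, so by Lemma 1 it is the only one in positions $-2,\dots,2$.

The rung at position $0$ is homogeneous. So is the rung at position $-1$: if its pair were $\{\pi a,\pi b\}$, then $\pi^6$ would have a fixed point. The square rule makes the entries at position $0$ vanish. The next links give $Q_{ab}=Q_{ba}=0$, and the ties give $P_{ab}=P_{ba}=0$. This contradicts $T_{ab}\ne0$.

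**Condition (C4).** Return to the original numbering. Fix $p<g$ and $a\in\mathbf L_p$, and put $\mathbf N_a=\mathbf R\setminus\mathbf H_a$. For each $s\in\mathbf H_a$, it suffices to match the columns $\mathbf L_p\setminus a$ to rows in $\mathbf H_a\setminus s$ through entries allowed by $\mathcal W$.

Let $f_1,f_2:\mathbf L_p\to\mathbf L_{p+1}$ be the two matchings in $\mathcal M$. Let $f_0$ be the identity if $p\ge2$, and the matching to $\mathbf L_3$ if $p=1$. For $j\ne a$, at most one of $f_0(j),f_1(j),f_2(j)$ lies in $\mathbf N_a$. Otherwise there would be a cycle of length $3$ or $4$ through an edge of $\mathcal M$.

Call $j\ne a$ *blocked* if $f_0(j)\in\mathbf N_a\cup s$. Match unblocked columns by $f_0$. We claim that a single map $f_h$, with $h\in\{1,2\}$, works for all blocked columns.

If $s=f_0(j_0)$, choose $h$ with $f_h(j_0)\notin\mathbf N_a$. Every other blocked $j$ has $f_0(j)\in\mathbf N_a$, so $f_h(j)\notin\mathbf N_a\cup s$.

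If $s$ is outside the image of $f_0$, both maps send all blocked columns outside $\mathbf N_a$. They can both fail only if $s=f_1(j_1)=f_2(j_2)$ for distinct blocked $j_1,j_2$. Then $s,j_1,a,j_2$ lie on a cycle of length $4$ or $6$ through an edge of $\mathcal M$, which is excluded. ∎

### B.3 Proof of Corollary 1

There are finitely many OGFMs on $n$ observed variables, since $m<n$. For generic $\Sigma^*$, the membership $\Sigma^*\in V(\mathcal G)$ therefore implies $V(\mathcal G^*)\subseteq V(\mathcal G)$. Rescaling latent variables shows that $\dim V(\mathcal G)\le n+|\mathcal G|$ for every OGFM. So whenever $\Sigma^*\in V(\mathcal G)$,
$$n+|\mathcal G|\ge\dim V(\mathcal G)\ge\dim V(\mathcal G^*)=n+|\mathcal G^*|.$$
If the edge counts agree, irreducibility makes the varieties equal, and Theorem 2 gives Markov equivalence.

The unrestricted maximum log-likelihood exceeds its value at $\Sigma^*$ by $O_P(1)$. Graphs with more edges than $\mathcal G^*$ therefore lose through the penalty. If $\Sigma^*\notin V(\mathcal G)$, that model misses a neighborhood of $\Sigma^*$. With probability tending to one, it loses at least $cN$ in log-likelihood for some $c>0$. A union bound finishes the proof. ∎

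### B.4 Proof of Proposition 1

Two distinct cycles of length at most $10$ that share a vertex contain a subgraph with $v\le19$ vertices and $v+1$ edges. The expected number of such subgraphs is $O(d^{20}/k)=o(1)$. So, with high probability, each vertex has at most two edges on such cycles.

Fix two groups. Let $\mathbf A,\mathbf B$ be subsets of them with $|\mathbf A|+|\mathbf B|=k+1$, and let $s$ be the smaller size. The expected number of edges between them is at least $sd/2$. By Chernoff's inequality, the probability of at most $sd/4$ edges is at most $e^{-sd/16}\le k^{-3s}$. There are at most $2k^{2s}$ such pairs for each $s\ge1$. With high probability, every pair therefore spans more than $3s$ edges.

By Hall's theorem, a perfect matching survives any deletion of at most three edges per vertex. Delete the edges on short cycles and choose a perfect matching. Then delete that matching and choose another. Doing this for the required pairs of groups gives $\mathcal M$. ∎

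### B.5 Proof of Proposition 2

Let $r$ be the matching number. Then $\Phi_{21}=-W_{22}^{-1}W_{21}\Phi_{11}$ has rank at most $r$.

Conversely, take any positive definite $\Phi$ with $\operatorname{rank}\Phi_{21}\le r$. Whiten each group and apply a singular value decomposition to the cross-covariance. This leaves independent variables and at most $r$ disjoint correlated pairs. Any matching of size $r$, in either direction, generates such a covariance. The changes of basis are absorbed into $\Lambda_1$ and $\Lambda_2$. ∎

### B.6 Proof of Proposition 3

A trek is a pair of directed paths with a common source, called its left and right sides. The generic rank of $\Sigma_{\mathbf A,\mathbf B}$ is the largest number of treks from $\mathbf A$ to $\mathbf B$ with pairwise disjoint left sides and pairwise disjoint right sides (Sullivant et al., 2010).

Take such a system in one model, and keep its treks that consist of a single observed vertex. Among the other treks, let $a_p$ and $b_p$ count the left and right endpoints in $\mathbf X_p$. Each corresponding side passes through $\mathbf L_p$, so $a_p,b_p\le k$. Also $\sum a_p=\sum b_p$.

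In any other model of the family, we route $\min(a_p,b_p)$ treks within group $p$. With three groups, all remaining treks run between one group and the other two. Route these first, along matching edges with distinct ends in that one group. Then give each within-group trek an unused latent vertex as its source. Group $p$ uses $\max(a_p,b_p)\le k$ vertices. Since the measurement blocks are complete, the same sets of observed endpoints can be attached. Thus the maximum is the same in both models. ∎

### B.7 Proof of Corollary 2

Fix a well-matched three-group latent graph $H$ whose only edges are those of $\mathcal M$. One exists by Proposition 1, after deleting the other edges. Its degrees in the three groups are $3,4,3$.

Let $\Gamma$ be a graph without isolated vertices. Take one copy of $H$ for every vertex and every edge of $\Gamma$, and unite corresponding groups. Mark a fixed first-group vertex in each vertex copy, and a fixed second-group vertex in each edge copy. Whenever $v$ is an endpoint of $e$, add an edge from the mark of $v$ to the mark of $e$. Give each group one more observed child than it has members.

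Every cycle of the latent skeleton stays in one copy or uses only added edges. The resulting OGFM is therefore well matched. The marked vertices are exactly those whose latent degree exceeds the original value for their group. They induce the vertex–edge incidence graph of $\Gamma$.

Now take two inputs with equally many vertices and edges, so that their models have the same observed variables. Isomorphic inputs give algebraically equivalent models. Conversely, by Theorem 2, algebraic equivalence gives a group-preserving isomorphism of the latent skeletons, and hence an isomorphism of the inputs. ∎

## C Limitations

The results concern identifiability and consistency. We give no efficient search, finite-sample rate or experiments. Both the true and the competing models must have causally ordered groups, although the order is unknown. Definition 2 is sufficient and is not claimed to be necessary. It requires equal and fairly large group sizes. For other graphs, the conditions of Theorem 1 must be checked directly.
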